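\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{{\mathsf T}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Prob}{Prob}

\title{A short proof of local linear convergence for the\\ randomized subspace regularized Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuji, Poirion and Takeda showed that the randomized subspace regularized Newton method converges locally at a linear rate, with high probability, under a H\"olderian growth condition and without convexity. We give a proof that consists of two Taylor expansions, bounded convergence and a union bound. Their conditions on the rank of the Hessian and on the subspace dimension are replaced by the single requirement that the dimension be at most the rank. For the usual parameters, the guaranteed relative decrease improves by an order of magnitude. Our theorem covers every admissible choice of parameters, including some extreme choices for which the original constant is incorrect. We also give a short proof that the iterates cannot converge super-linearly.
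\end{abstract}

\section{Introduction}\label{sec:intro}

Second-order methods usually need fewer iterations than gradient methods, but in high dimension each iteration is expensive. Random subspace methods lower this cost. For the problem
\[
  \min_{x\in\R^n} f(x),
\]
where $f$ is twice continuously differentiable, they draw a matrix $P_k\in\R^{s\times n}$ and look for the next iterate in $x_k+\Range(P_k^\T)$. Gower et al.\ \cite{RSN} analyzed Newton steps of this kind for convex $f$. To handle non-convex functions, Fuji, Poirion and Takeda \cite{FPT} added the regularization of Ueda and Yamashita \cite{UY}. Their randomized subspace regularized Newton method (RS-RNM) is
\[
  x_{k+1}=x_k-t_kP_k^\T\bigl(P_k\nabla^2f(x_k)P_k^\T+\eta_kI_s\bigr)^{-1}P_k\nabla f(x_k).
\]
Here $P_k$ is Gaussian, the shift $\eta_k$ contains a term $c_2\norm{\nabla f(x_k)}^\gamma$, and $t_k$ is found by backtracking with Armijo constant $\alpha$ and reduction factor $\beta$.

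Our subject is the main theorem of their local analysis \cite[Section~5.1]{FPT}. Let $x_k$ converge to a strict local minimizer $\bar x$ near which the Hessian is Lipschitz. Write $r$ for the rank of $\bar H:=\nabla^2f(\bar x)$ and $\lambda_0$ for its smallest non-zero eigenvalue. The hypotheses are that, for some $\tilde C>0$, $\rho\in(0,3)$ and $\sigma\in(0,1)$,
\begin{gather}
  f(x_k)-f(\bar x)\ge\tilde C\norm{x_k-\bar x}^\rho\quad\text{for all large }k,\label{eq:growth}\\
  r\ge\sigma n,\qquad s\le\min\Bigl(\frac{\sigma}{4\C^2},\frac{4(1-\sigma)}{\C^2}\Bigr)n.\label{eq:rank}
\end{gather}
The conclusion is that, for all large $k$,
\begin{equation}\label{eq:target}
  f(x_{k+1})-f(\bar x)\le(1-\kappa_*)\bigl(f(x_k)-f(\bar x)\bigr),
  \qquad
  \kappa_*:=\frac{\alpha(1-\alpha)\lambda_0}{8\norm{\bar H}\bigl(\sqrt{n/s}+\C\bigr)^2},
\end{equation}
with probability at least $p_*:=1-6(e^{-s}+e^{-\C_0s/4})$. The absolute constants $\C$ and $\C_0$ are recalled in Section~\ref{sec:gauss}.

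The proof in \cite{FPT} passes through the minimum of $f$ on a piece of the random subspace, and rests on three propositions. The first derives strong convexity of the restricted function from singular value bounds for blocks of $P_k$. The second is a Polyak--\L ojasiewicz (PL) inequality on the subspace. The third compares the subspace minimum with $f(\bar x)$, using a Hessian-weighted projection and a norm identity for oblique projections.

We need none of these propositions, for two reasons. First, the ordinary full-space PL inequality already holds at every point near $\bar x$ that satisfies the growth inequality (Lemma~\ref{lem:PL}). This removes the subspace minimum and both projections. Second, we fix the matrix $P$ and then let $x$ tend to $\bar x$ (Lemma~\ref{lem:step}). It is then enough that $P\bar HP^\T$ be invertible, with no estimate on its inverse, and this holds almost surely when $s\le r$.

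The resulting Theorem~\ref{thm:main} gives a linear rate for all admissible parameters, with \eqref{eq:rank} weakened to $s\le r$. It yields \eqref{eq:target} as stated whenever
\begin{equation}\label{eq:param}
  \gamma>0\quad\text{and at least one of the following holds:}\quad
  \alpha<\tfrac12;\quad \alpha=\tfrac12\text{ and }\gamma<1;\quad \beta\ge\tfrac1{16}.
\end{equation}
In the first two cases $\kappa_*$ may be replaced by any number below $16\kappa_*$. Condition \eqref{eq:param} does not appear in \cite{FPT}, but some such condition is necessary. Indeed, \eqref{eq:target} is false for $f(x)=\frac12\norm x^2$ if $\gamma=0$ and $c_2$ is large, or if $\gamma>0$, $\alpha>\frac12$ and $\beta$ is small (Example~\ref{ex:quad}).

Section~\ref{sec:prelim} discusses earlier work and recalls two Gaussian estimates, and Section~\ref{sec:method} describes the method. The proof is in Section~\ref{sec:linear}. Sections~\ref{sec:param} and~\ref{sec:lower} examine how far the result can be improved, and Section~\ref{sec:concl} concludes.

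\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation:}
Norms are Euclidean for vectors and spectral for matrices. A Gaussian matrix is an $s\times n$ matrix, $1\le s\le n$, with independent $\mathrm N(0,1/s)$ entries. Given $P$, we write $\Pi$ for the orthogonal projection onto $\Range(P^\T)$. At a point $x$, we write $g=\nabla f(x)$ and $H=\nabla^2f(x)$.

\subsection{Related convergence analyses}

Combining a sufficient decrease estimate with the PL inequality is Polyak's argument \cite{Polyak}; see also Karimi et al.\ \cite{KNS}. Kozak et al.\ \cite{Kozak} use it for a first-order random subspace method, with the PL inequality as a hypothesis. Our proof follows the same scheme.

For second-order subspace methods, the closest results besides \cite{FPT} require a positive definite Hessian. Hanzely et al.\ \cite[Lemma~6.1, Theorem~6.2]{SSCN} bound the decrease of a cubic subspace step by a sketched Newton decrement, as we do for RS-RNM, and deduce a local rate in expectation for strongly convex $f$. Higuchi et al.\ \cite[Theorem~3.3]{HPT} obtain a high-probability local rate for a subspace trust region method when $\bar H\succ0$.

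It is well known that a convex quadratic with a minimizer satisfies the PL inequality with its smallest non-zero eigenvalue as constant; see, e.g., \cite[Section~2.4]{GG}. Lemma~\ref{lem:PL} is this fact with a Taylor remainder. Rebjock and Boumal \cite{RB} prove that, for $C^2$ functions, quadratic growth on a neighborhood of a minimizer is equivalent to the PL inequality on a neighborhood. We need a pointwise statement, since \eqref{eq:growth} concerns the iterates only. The line search computation in Lemma~\ref{lem:step} is the classical one for Newton's method \cite[Chapter~3]{NW}. The device of absorbing the cubic remainder into the regularization comes from \cite{UY} and \cite[Section~4.2]{FPT}.

\subsection{Properties of random projection}\label{sec:gauss}

We use two textbook estimates, which define the constants in \eqref{eq:target}. The first is a $\chi^2$ tail bound.

\begin{lemma}[{\cite[Exercise~5.3.3, Theorem~4.6.1]{Ver}}]\label{lem:gauss}
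There are absolute constants $\C_0,\C>0$ such that, for a Gaussian matrix $P$ and any fixed $v\in\R^n$,
\begin{align}
  \Prob\bigl[\tfrac12\norm v^2\le\norm{Pv}^2\le\tfrac32\norm v^2\bigr]&\ge1-2e^{-\C_0s/4},\label{eq:JL}\\
  \Prob\bigl[\sqrt{n/s}-\C\le\sigma_{\min}(P^\T)\le\norm P\le\sqrt{n/s}+\C\bigr]&\ge1-2e^{-s}.\label{eq:sv}
\end{align}
\end{lemma}

We put $S:=\sqrt{n/s}+\C$. Any constant valid in \eqref{eq:sv} satisfies $\C\ge1$. To see this, let $n=s\to\infty$. Then $\sigma_{\min}(P^\T)$ is at most the distance from one row to the span of the others, which has law $|\mathrm N(0,1/s)|$. In particular, \eqref{eq:rank} implies $s\le r$.

\section{Randomized subspace regularized Newton method}\label{sec:method}

RS-RNM draws independent Gaussian matrices $P_0,P_1,\dots$ and sets $x_{k+1}=x^+(x_k,P_k)$, where $x^+$ is computed by Algorithm~\ref{alg}. At a stationary point we set $x^+=x$.

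\begin{algorithm}[ht]
\caption{One iteration $x^+=x^+(x,P)$ of RS-RNM \cite{FPT}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x$ with $g\ne0$, $P\in\R^{s\times n}$, and parameters $\gamma\ge0$, $c_1>1$, $c_2>0$, $\alpha,\beta\in(0,1)$
\STATE $\eta\leftarrow c_1\max\bigl(0,-\lambda_{\min}(PHP^\T)\bigr)+c_2\norm g^\gamma$ and $M\leftarrow PHP^\T+\eta I_s$
\STATE $u\leftarrow-M^{-1}Pg$ and $d\leftarrow P^\T u$
\STATE $t\leftarrow$ the largest of $1,\beta,\beta^2,\dots$ with $f(x)-f(x+td)\ge-\alpha t\,g^\T d$
\RETURN $x^+=x+td$
\end{algorithmic}
\end{algorithm}

By construction $M\succ0$. The squared Newton decrement $\mu:=-g^\T d$ satisfies
\begin{equation}\label{eq:mu}
  \mu=(Pg)^\T M^{-1}Pg=u^\T Mu=d^\T Hd+\eta\norm u^2 .
\end{equation}
Hence either $d=0$ or $d$ is a descent direction. For every $P$, therefore, the line search terminates and $f(x^+)\le f(x)$.

\section{Local convergence}\label{sec:local}

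\subsection{Local linear convergence}\label{sec:linear}

\begin{assumption}\label{ass}
The point $\bar x$ is a local minimizer of $f$, the Hessian is $L_H$-Lipschitz near $\bar x$, and $s\le r=\operatorname{rank}\bar H$.
\end{assumption}

Let $\Delta(x):=f(x)-f(\bar x)$. Fix $\tilde C>0$ and $\rho\in(0,3)$, and let
\[
  G:=\bigl\{x\ne\bar x:\ \Delta(x)\ge\tilde C\norm{x-\bar x}^\rho\bigr\}
\]
be the set where the growth inequality holds. We assume nothing about the shape of $G$. The first lemma is the PL inequality on this set.

\begin{lemma}\label{lem:PL}
Under Assumption~\ref{ass}, as $x\to\bar x$ in $G$,
\[
  \norm g^2\ge\bigl(2\lambda_0-o(1)\bigr)\Delta(x).
\]
In particular, $g\neq0$ at all points of $G$ close to $\bar x$.
\end{lemma}

\begin{proof}
Put $h=x-\bar x$. Taylor's theorem gives $g=\bar Hh+O(\norm h^2)$ and $2\Delta(x)=h^\T\bar Hh+O(\norm h^3)$. Since $\bar H\succeq0$, we have $\bar H^2\succeq\lambda_0\bar H$, and so
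\[
  \norm g^2=h^\T\bar H^2h+O(\norm h^3)\ge2\lambda_0\Delta(x)-O(\norm h^3).
\]
On $G$ we have $\norm h^3\le\norm h^{3-\rho}\Delta(x)/\tilde C=o(\Delta(x))$.
\end{proof}

Next we estimate the decrease in one step. Let $\tau$ be the largest of $1,\beta,\beta^2,\dots$ such that
\[
  \tau\le2(1-\alpha)\quad\text{if }\gamma<1,\qquad\qquad \tau<2(1-\alpha)\quad\text{if }\gamma\ge1.
\]
Set $\theta:=\tau(2-\tau)$. Let $\bar\eta:=0$ if $\gamma>0$, and $\bar\eta:=c_2$ if $\gamma=0$. In the usual case $\alpha<\frac12$, $\gamma>0$, these constants are simply $\tau=\theta=1$ and $\bar\eta=0$.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass}, fix a matrix $P$ with $P\bar HP^\T\succ0$. As $x\to\bar x$ with $g\ne0$, we have $M\to P\bar HP^\T+\bar\eta I_s$ and
\[
  f(x)-f(x^+)\ge\tfrac12\bigl(\theta-o(1)\bigr)\mu .
\]
\end{lemma}

\begin{proof}
Near $\bar x$ we have $PHP^\T\succ0$, so $\eta=c_2\norm g^\gamma\to\bar\eta$. This gives the limit of $M$. As the limit is positive definite,
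\[
  \norm u=O(\norm g),\qquad \norm d^3=O(\norm g\norm u^2),\qquad \norm u^2=O(\mu).
\]
We may assume $\mu>0$. By \eqref{eq:mu} and Taylor's theorem, whose remainder is at most $L_Ht^3\norm d^3/6$, every $t\in[0,1]$ satisfies
\begin{equation}\label{eq:line}
  f(x)-f(x+td)\ge\Bigl(t-\frac{1+\omega}{2}\,t^2\Bigr)\mu,
  \qquad
  \omega:=\frac1\mu\max\Bigl(0,\ \frac{L_H}{3}\norm d^3-\eta\norm u^2\Bigr).
\end{equation}
Here $\omega=O(\norm g)\to0$. If $\gamma<1$, then $\norm g=o(\eta)$, so that $\omega=0$ near $\bar x$. In both cases of the definition of $\tau$ we get $(1+\omega)\tau\le2(1-\alpha)$ near $\bar x$, and \eqref{eq:line} shows that $\tau$ passes the Armijo test. The accepted step thus lies in $[\tau,1]$. On this interval $t-t^2/2\ge\theta/2$, so \eqref{eq:line} gives a decrease of at least $\frac12(\theta-\omega)\mu$.
\end{proof}

The main theorem follows by combining the two lemmas.

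\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let
\[
  0<\kappa<\bar\kappa:=\frac{\theta\lambda_0}{2\bigl(\norm{\bar H}S^2+\bar\eta\bigr)}.
\]
There is a deterministic $\delta>0$ such that, for every $x\in G$ with $\norm{x-\bar x}\le\delta$ and for Gaussian $P$,
\[
  \Prob\bigl[\Delta(x^+)\le(1-\kappa)\Delta(x)\bigr]\ge1-3e^{-s}-2e^{-\C_0s/4}.
\]
\end{theorem}

\begin{proof}
The rows of $P\bar H^{1/2}$ are $s\le r$ independent non-degenerate Gaussian vectors in the $r$-dimensional space $\Range(\bar H)$. Almost surely they are linearly independent, that is, $P\bar HP^\T\succ0$.

Fix such a $P$ and put $\theta':=\theta\kappa/\bar\kappa<\theta$. By \eqref{eq:mu} and the limit of $M$,
\[
  \mu\ge\frac{\norm{Pg}^2}{\norm M}\ge\frac{\norm{Pg}^2}{\norm{\bar H}\norm P^2+\bar\eta+o(1)}.
\]
Lemmas~\ref{lem:PL} and~\ref{lem:step} therefore give
\begin{equation}\label{eq:key}
  \frac{f(x)-f(x^+)}{\Delta(x)}\ \ge\ \frac{\theta'\lambda_0}{\norm{\bar H}\norm P^2+\bar\eta}\cdot\frac{\norm{Pg}^2}{\norm g^2}
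\end{equation}
for all $x\in G$ in some neighborhood of $\bar x$, which depends on $P$.

Along any sequence in $G$ that tends to $\bar x$, the indicator that \eqref{eq:key} fails thus tends to $0$ for almost every $P$. By bounded convergence, the probability of failure tends to $0$ as $x\to\bar x$ in $G$. Choose $\delta$ so that this probability is at most $e^{-s}$ whenever $x\in G$ and $\norm{x-\bar x}\le\delta$.

For each such $x$, Lemma~\ref{lem:gauss} gives $\norm P\le S$ and $\norm{Pg}^2\ge\frac12\norm g^2$ outside an event of probability at most $2e^{-s}+2e^{-\C_0s/4}$. When both bounds hold, the right-hand side of \eqref{eq:key} is at least $\kappa$.
\end{proof}

We now pass to the iterates. The probability attached to \eqref{eq:target} can be taken over $P_k$ alone or over the whole run, and we cover both readings.

\begin{corollary}\label{cor:FPT}
Let Assumption~\ref{ass} hold and let $0<\kappa<\bar\kappa$.
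\begin{enumerate}
\item[(i)] On every run that converges to $\bar x$ and satisfies \eqref{eq:growth}, there is $k_0$ such that
\[
  \Prob\bigl[\Delta(x_{k+1})\le(1-\kappa)\Delta(x_k)\ \big|\ P_0,\dots,P_{k-1}\bigr]\ge p_*\qquad\text{for all }k\ge k_0.
\]
\item[(ii)] If almost every run has these two properties, the same bound holds for the unconditional probability, with a deterministic $k_0$.
\item[(iii)] Under \eqref{eq:param} one may take $\kappa=\kappa_*$, which gives \eqref{eq:target}.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $A_k$ be the event that $x_k\in G\cup\{\bar x\}$ and $\norm{x_k-\bar x}\le\delta$. Since $P_k$ is independent of the past, Theorem~\ref{thm:main} shows that on $A_k$ the conditional probability is at least $1-3e^{-s}-2e^{-\C_0s/4}$; the case $x_k=\bar x$ is trivial. This number is strictly larger than $p_*$. In (i), $A_k$ occurs for all large $k$, and in (ii), $\Prob[A_k]\to1$. Both claims follow.

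For (iii), note that $\gamma>0$ gives $\bar\kappa/\kappa_*=4\theta/(\alpha(1-\alpha))$. In the first two cases of \eqref{eq:param} we have $\theta=1$, and this ratio is at least $16$. In the third case $\tau\ge\min(1,2\beta(1-\alpha))\ge(1-\alpha)/8$, so
\[
  4\theta\ge(1-\alpha)\Bigl(1-\frac{1-\alpha}{16}\Bigr)>\alpha(1-\alpha).\qedhere
\]
\end{proof}

\begin{remark}
If the growth inequality is assumed on a whole neighborhood of $\bar x$, then \eqref{eq:growth} holds on every run converging to $\bar x$, so that case is included. It forces $\bar H\succ0$, because $\Delta(\bar x+tv)=O(|t|^3)$ for $v\in\ker\bar H$. Working on $G$ allows $\bar H$ to be singular. As in \cite{FPT}, the index $k_0$ is not explicit.
\end{remark}

The same lemmas give a rate in expectation, with no use of concentration.

\begin{corollary}\label{cor:mean}
Let Assumption~\ref{ass} hold and let $\gamma>0$. As $x\to\bar x$ in $G$,
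\[
  \mathbb E[\Delta(x^+)]\le\Bigl(1-\theta\,\frac sn\,\frac{\lambda_0}{\norm{\bar H}}+o(1)\Bigr)\Delta(x).
\]
\end{corollary}

\begin{proof}
For fixed $P$ with $P\bar HP^\T\succ0$, the limit of $M$ gives $M\preceq(\norm{\bar H}+o(1))PP^\T$. Since $\Pi=P^\T(PP^\T)^{-1}P$, it follows that $\mu\ge\norm{\Pi g}^2/(\norm{\bar H}+o(1))$. Take any $\theta'\in(0,\theta)$. The argument used for \eqref{eq:key} shows that, with probability $1-o(1)$,
\[
  \frac{f(x)-f(x^+)}{\Delta(x)}\ge\frac{\theta'\lambda_0}{\norm{\bar H}}\cdot\frac{\norm{\Pi g}^2}{\norm g^2}.
\]
The left-hand side is always non-negative. The last factor lies in $[0,1]$ and has mean $s/n$ by rotation invariance. Take expectations and let $\theta'\uparrow\theta$.
\end{proof}

\subsection{Dependence on the parameters}\label{sec:param}

Unlike $\bar\kappa$, the constant $\kappa_*$ involves neither $c_2$ nor $\beta$. The reason is that the proof in \cite{FPT} uses $\eta_k\to0$, which requires $\gamma>0$, and $t_k\ge1-\alpha$, although backtracking can jump below that value. The next example shows that the statement itself is affected.

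\begin{example}\label{ex:quad}
Let $f(x)=\frac12\norm x^2$, $\bar x=0$ and $x_0\ne0$. Choose $s$ so large that $p_*>\frac12$, and $n\ge8\C^2s$. Then \eqref{eq:growth} and \eqref{eq:rank} hold with $\rho=2$ and $\tilde C=\sigma=\frac12$. Here $M=PP^\T+\eta I_s$, and
\begin{equation}\label{eq:quad}
  f(x)-f(x+td)=t\mu-\tfrac12t^2\bigl(\mu-\eta\norm u^2\bigr)\le t\mu,
  \qquad \mu\le\norm x^2 .
\end{equation}
The step $\tau$ always passes the Armijo test, so
\[
  f(x_k)-f(x_{k+1})\ge\frac{\alpha\tau\norm{P_kx_k}^2}{\norm{P_k}^2+c_2\norm{x_0}^\gamma}.
\]
By rotation invariance, the conditional mean of the right-hand side is a fixed positive multiple of $f(x_k)$. Hence $\mathbb E[f(x_k)]\to0$, and $x_k\to0$ almost surely by monotonicity. Also $x_k\ne0$ almost surely, since $s<n$. All the hypotheses of \cite{FPT} are therefore met.

(a) Let $\gamma=0$ and $c_2>2S^2/\kappa_*$. When $\norm P\le S$, the relative decrease is at most $2\mu/\norm x^2\le2S^2/c_2<\kappa_*$. So \eqref{eq:target} has probability at most $2e^{-s}<p_*$.

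(b) Let $\gamma>0$, $\alpha>\frac12$ and $\beta<\kappa_*/2$. Fix $P$ of rank $s$ and let $x\to0$. If $\mu=0$ there is no decrease. Otherwise, by \eqref{eq:quad}, the unit step decreases $f$ by $(\frac12+o(1))\mu$ and is rejected near $0$. Then $t\le\beta$, and the relative decrease is at most $2\beta<\kappa_*$. By bounded convergence, the probability of \eqref{eq:target} tends to $0$.
\end{example}

We do not claim that the threshold $\frac1{16}$ in \eqref{eq:param} is optimal. Outside \eqref{eq:param}, Corollary~\ref{cor:FPT}(i) and (ii) still apply with any $\kappa<\bar\kappa$.

\subsection{Impossibility of local super-linear convergence}\label{sec:lower}

A step in $\Range(P^\T)$ leaves the orthogonal component of the error unchanged. Therefore
\begin{equation}\label{eq:orth}
  \norm{x^+-\bar x}^2\ge\norm{x-\bar x}^2-\norm{\Pi(x-\bar x)}^2 .
\end{equation}
For $f(x)=\frac12\norm x^2$ this gives $\mathbb E[\Delta(x^+)]\ge(1-s/n)\Delta(x)$, so Corollary~\ref{cor:mean} is sharp when $\theta=1$. It also gives the lower bound of \cite[Section~5.2]{FPT}, proved there for locally strongly convex $f$, with an explicit constant and no convexity.

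\begin{theorem}\label{thm:lower}
Suppose that $(\C+2)^2s<n$. For every fixed $\bar x\in\R^n$ and every $k$, with probability at least $1-2e^{-s}-2e^{-\C_0s/4}$,
\[
  \norm{x_{k+1}-\bar x}\ge\sqrt{5/8}\,\norm{x_k-\bar x}.
\]
\end{theorem}

\begin{proof}
Condition on $x_k$, and put $h=x_k-\bar x$ and $P=P_k$. With the stated probability, Lemma~\ref{lem:gauss} gives $\sigma_{\min}(P^\T)\ge2$ and $\norm{Ph}^2\le\frac32\norm h^2$. Then $4\norm{\Pi h}^2\le\norm{P\Pi h}^2=\norm{Ph}^2\le\frac32\norm h^2$, and the claim follows from \eqref{eq:orth}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Local linear convergence of RS-RNM follows from Polyak's classical argument. Growth of order less than three supplies the PL inequality at the iterates, and the decrease in one step can be estimated with the subspace held fixed. Randomness is needed only to make $P\bar HP^\T$ invertible and to bound $\norm P$ and $\norm{Pg}$. We have not revisited the global complexity bound of \cite{FPT}, or its analysis of subspaces whose dimension exceeds the rank of $\bar H$.

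\end{document}
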